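\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,fullpage,hyperref}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\xih}{\hat{\bm\xi}}
\newcommand{\xit}{\tilde{\bm\xi}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\begin{document}
\title{Sharp Tightness Factors for Semidefinite Approximations of Two-Stage Distributionally Robust Linear Programs over Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage distributionally robust linear programs over 2-Wasserstein balls admit exact copositive reformulations, which are solved in practice through a conservative semidefinite approximation. We ask by how much this approximation effectively inflates the Wasserstein radius. For problems with simple recourse and an arbitrary technology matrix, we show that the worst-case inflation factor is $(\frac12\ln d)^{1/2}+o(1)$, where $d$ is the smaller of the number of uncertain parameters and the number of wait-and-see decisions. The guarantee is uniform in the samples, the radius and the here-and-now decision, and the factor stays below~$4$ for $d\le10^6$. Under the randomized exponential time hypothesis, no polynomial-time method attains the factor $(\ln d)^{1/2-\delta}$ for any $\delta>0$. Quadratic decision rules can be exponentially worse, and without simple recourse the factor is unbounded even for five recourse constraints.
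\end{abstract}

\section{Introduction}

A two-stage decision problem asks for a here-and-now decision whose consequences can be mitigated, at a cost, once a random vector has been observed. When only samples of this vector are available, a popular approach is to minimize the largest expected cost over all distributions within Wasserstein distance~$\epsilon$ of the empirical distribution. The radius $\epsilon$ is the one tuning parameter of the model, and the statistical guarantees of the approach are expressed through it~\cite{MEK}.

The resulting problems are NP-hard. Hanasusanto and Kuhn~\cite{HK} show that, for 2-Wasserstein balls and complete recourse, they are equivalent to copositive programs. They then replace the copositive cone with the cone $\mathcal C^0$ of sums of positive semidefinite and non-negative matrices. In their experiments this \emph{$\mathcal C^0$ approximation} overestimates the worst-case expectation by a few percent, whereas quadratic decision rules can overestimate it tenfold. All of these experiments have \emph{simple recourse}, meaning that the wait-and-see cost is a sum of maxima of two affine functions. This class contains multi-item newsvendor and multi-task regression problems, as well as every sum of convex piecewise linear functions of linear forms.

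A decision maker who uses a conservative approximation buys more protection than she asked for, and it is natural to measure the excess in the unit in which protection was specified. We therefore ask for the smallest $\rho$ such that the $\mathcal C^0$ approximation at radius $\epsilon$ is never more pessimistic than the exact model at radius $\rho\epsilon$. Let $K$ be the number of uncertain parameters, $N$ the number of wait-and-see decisions, and $d=\min\{K,N\}$. Our main contributions are as follows.
\begin{enumerate}
\item[(i)] We prove that $\rho^2\le\frac12\ln d+2\ln(\ln d+14)+\frac94$ for every problem with simple recourse.
\item[(ii)] We construct instances with $\rho^2\ge\frac12\ln d-O(\ln\ln d)$. Thus, even the constant $\frac12$ is sharp.
\item[(iii)] We prove that no polynomial-time method, conic or otherwise, attains $\rho=(1+\ln d)^{1/2-\delta}$ for any $\delta>0$, unless the randomized exponential time hypothesis fails. The coarsest approximation of the copositive cone therefore already has the best possible exponent.
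\item[(iv)] We show that quadratic decision rules can require $\rho\ge\sqrt{N/10}$ even if $K=1$, and that under general complete recourse no bound in terms of the dimensions exists for the $\mathcal C^0$ approximation.
\end{enumerate}
These results concern Wasserstein balls without support constraints. Remark~\ref{rem:support} explains what carries over to the constrained case.

Several guarantees for related approximations are known. In the classical robust setting, Xu and Burer~\cite{XB} show that their semidefinite approximation is at least as tight as affine decision rules. For $\infty$-Wasserstein balls, sample-wise affine rules are asymptotically optimal~\cite{BSS}. Closest to our question, Zhang and Zhong~\cite{ZZ} show that moment relaxations of Wasserstein problems have an additive gap of order $\epsilon$, with a constant that may grow polynomially in the dimension and the problem data. Such a gap can dwarf the premium that the exact model charges for ambiguity, which may be of order $\epsilon^2$. To our knowledge, no multiplicative guarantee was available for the approximation of~\cite{HK}.

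Measuring conservatism through the inflation of an uncertainty set is due to Ben-Tal and Nemirovski~\cite{BN}. The classical bounds for semidefinite relaxations of quadratic programs~\cite{Nes,NRT} do not yield such a factor here, because they scale the entire objective, whereas our rounding must preserve its linear part exactly. For one sample and a small radius, our problem reduces to maximizing $\|\sum_{j\in S}\bm a_j\|^2/\sum_{j\in S}b_j$ over index sets $S$. This is a weighted relative of the positive semidefinite QP-Ratio problem, for which Bhaskara et al.~\cite{BCMV} give an $O(\log^2N)$ approximation; see also~\cite{BL}. They also use constraints like~\eqref{eq:corr} below and group variables by scale. Our rounding combines the projection argument behind the $\pi/2$ theorem~\cite{AN} with Student's distribution with two degrees of freedom, whose link to Scarf's bound~\cite{Scarf} is studied in~\cite{DDN}.

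Our hardness proof starts from the satisfiability encoding of Aaronson et al.~\cite{ABDFS}. Tensor powers of that encoding also underlie the hardness of the $2\to4$ norm~\cite{BBHKSZ}, and a different analytic test for proximity to the hypercube appears in~\cite{Bha}. We also borrow the binary tree mechanism from differential privacy~\cite{DNPR}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:tight} determines the tightness factor of the $\mathcal C^0$ approximation, and Section~\ref{sec:hard} contains the complexity analysis.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The identity matrix, the all-ones vector and the $i$-th unit vector are $\mathbb I$, $\mathbf e$ and $\mathbf e_i$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm. Tildes mark random variables, and $\varphi$ is the standard normal density.

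\section{Problem Formulation}\label{sec:form}

We consider the problem of minimizing $\bm c^\top\bm x+\ZZ_\epsilon(\bm x)$ over $\bm x\in\mathcal X$, where $\ZZ_\epsilon(\bm x)$ is the worst-case expected wait-and-see cost over the 2-Wasserstein ball of radius $\epsilon$ around the empirical distribution of $\xih_1,\dots,\xih_I\in\RR^K$. By \cite[Theorem~1]{HK},
\begin{equation}\label{eq:wce}
\ZZ_\epsilon(\bm x)=\sup\Big\{\frac1I\sum_{i\in[I]}\EE\,Z(\bm x,\xit_i)\;:\;\frac1I\sum_{i\in[I]}\EE\|\xit_i-\xih_i\|^2\le\epsilon^2\Big\},
\end{equation}
where the $\xit_i$ range over random vectors in $\RR^K$. The recourse function is
\[
Z(\bm x,\bm\xi)=\min_{\bm y\in\RR^N}\{\bm q^\top\bm y:\bm T\bm\xi+\bm h\le\bm W\bm y\}
=\max_{\bm p\in\RR^M_+}\{\bm p^\top(\bm T\bm\xi+\bm h):\bm W^\top\bm p=\bm q\},
\]
with $\bm T$ and $\bm h$ affine in $\bm x$. We assume that the maximization problem is feasible and that the recourse is complete, that is, $\bm W\bm y^+>\bm0$ for some $\bm y^+$. Our bounds hold for each fixed $\bm x$, which we usually suppress.

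\begin{defi}[Simple Recourse]
The problem has simple recourse if $\bm W=[\mathbb I\;\,\mathbb I]^\top$ and $\bm q=\mathbf e$.
\end{defi}
No structure is imposed on $\bm T$ or $\bm h$. Writing $\bm p=(\bm u,\mathbf e-\bm u)$, we then have
\begin{equation}\label{eq:simple}
\bm p^\top(\bm T\bm\xi+\bm h)=\bm a_0^\top\bm\xi-b_0+\sum_{j\in[N]}u_j(\bm a_j^\top\bm\xi-b_j),\qquad
Z(\bm\xi)=\bm a_0^\top\bm\xi-b_0+\sum_{j\in[N]}(\bm a_j^\top\bm\xi-b_j)_+
\end{equation}
for suitable $\bm a_j\in\RR^K$ and $b_j\in\RR$, and every function of this form arises.

In the absence of support constraints, the $\mathcal C^0$ approximation $\ZZ^0_\epsilon$ of~\cite{HK} is the infimum of $\lambda\epsilon^2+\frac1I\sum_is_i$ over $\lambda\ge0$, $s_i\in\RR$, $\bm\psi_i,\bm\phi_i\in\RR^N$ and entrywise non-negative symmetric matrices $\bm R_i$ such that
\begin{equation}\label{eq:sdp}
s_i+\lambda\|\bm\xi-\xih_i\|^2-\bm p^\top(\bm T\bm\xi+\bm h)+\bm\psi_i^\top(\bm W^\top\bm p-\bm q)+\sum_{j\in[N]}\phi_{ij}\big((\bm W^\top\bm p)_j^2-q_j^2\big)\ge\begin{bmatrix}\bm p\\1\end{bmatrix}^\top\!\bm R_i\begin{bmatrix}\bm p\\1\end{bmatrix}
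\end{equation}
for all $(\bm\xi,\bm p)\in\RR^{K+M}$ and $i\in[I]$. These are linear matrix inequalities in $\bm x$ and the multipliers. It is convenient to describe the dual in probabilistic terms.

\begin{defi}[Relaxed Pair]
A square-integrable random vector $(\xit,\tilde{\bm p})\in\RR^{K+M}$ is a relaxed pair if $\bm W^\top\tilde{\bm p}=\bm q$ almost surely and all entries of $\EE\,\tilde{\bm p}$ and $\EE[\tilde{\bm p}\tilde{\bm p}^\top]$ are non-negative. Its value is $\EE[\tilde{\bm p}^\top(\bm T\xit+\bm h)]$.
\end{defi}

\begin{prop}\label{prop:dual}
$\ZZ^0_\epsilon$ is the largest average value of $I$ relaxed pairs $(\xit_i,\tilde{\bm p}_i)$ that satisfy the constraint in~\eqref{eq:wce}. In particular, $\ZZ_\epsilon\le\ZZ^0_\epsilon$.
\end{prop}
\begin{proof}
The dual variable of the $i$-th matrix inequality is a positive semidefinite matrix with last diagonal entry $1$, and hence the moment matrix of some $(\xit_i,\tilde{\bm p}_i,1)$. The multipliers $\bm\psi_i,\bm\phi_i$ force $\bm W^\top\tilde{\bm p}_i$ to have mean $\bm q$ and zero variance, while $\bm R_i$ and $\lambda$ yield the remaining constraints. To verify Slater's condition, note that $\bm W\bm W^\top\succeq\bm W\bm y^+(\bm W\bm y^+)^\top/\|\bm y^+\|^2$, which has positive entries. Thus $\bm W\bm W^\top$ is the sum of a positive definite and an entrywise positive matrix. For any fixed $\lambda>0$, we obtain a strictly feasible point by taking $\bm\phi_i$ to be a large multiple of $\mathbf e$ and then $s_i$ large. Finally, any $\xit_i$ forms a relaxed pair of value $\EE\,Z(\xit_i)$ with an optimal dual recourse decision.
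\end{proof}

\begin{defi}[Tightness Factor]
We denote by $\rho^\star(K,N)$ the infimum of all $\rho$ such that $\ZZ^0_\epsilon\le\ZZ_{\rho\epsilon}$ for all simple recourse problems with dimensions $K$ and $N$, all sample sets and all $\epsilon>0$.
\end{defi}

\section{Tightness of the Semidefinite Approximation}\label{sec:tight}

In this section $d=\min\{K,N\}$ and
\[
\kappa(d)=\tfrac12\ln d+2\ln(\ln d+14)+\tfrac94 .
\]
The recourse is simple unless we say otherwise.

\subsection{An Upper Bound on the Tightness Factor}

Consider a relaxed pair with $\tilde{\bm p}=(\tilde{\bm u},\mathbf e-\tilde{\bm u})$. Let $\bm\gamma\in[0,1]^N$ and $\bm\Sigma$ be the mean and the covariance matrix of $\tilde{\bm u}$, and put $\sigma_j=\sqrt{\gamma_j(1-\gamma_j)}$. Then
\begin{equation}\label{eq:corr}
|\Sigma_{jk}|\le\min\{\sigma_j^2,\sigma_k^2\}\qquad\forall j,k\in[N].
\end{equation}
Indeed, after replacing some $\tilde u_j$ with $1-\tilde u_j$, we may assume $\gamma_j\le\gamma_k\le\frac12$. The inequalities $\EE[\tilde u_j\tilde u_k]\ge0$ and $\EE[\tilde u_j(1-\tilde u_k)]\ge0$ then give $-\sigma_j^2\le-\gamma_j\gamma_k\le\Sigma_{jk}\le\gamma_j(1-\gamma_k)\le\sigma_j^2$.

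The key step is to replace $\tilde{\bm u}$ with a random vector in the cube that has exactly the same mean.

\begin{prop}[Mean-Preserving Rounding]\label{prop:round}
Let $\bm\gamma\in[0,1]^N$, let $\bm\Sigma\succeq\bm0$ satisfy~\eqref{eq:corr}, and put $G_{jk}=\bm a_j^\top\bm a_k$. Then $\langle\bm G,\bm\Sigma\rangle\le\kappa(d)\,\Phi$, where
\[
\Phi=\max\Big\{\EE\Big\|\sum_{j\in[N]}(\tilde z_j-\gamma_j)\bm a_j\Big\|^2\;:\;\tilde{\bm z}\in[0,1]^N\text{ almost surely},\;\EE\,\tilde{\bm z}=\bm\gamma\Big\}.
\]
\end{prop}
\begin{proof}
Discard all $j$ with $\sigma_j=0$ and raise each $\Sigma_{jj}$ to $\sigma_j^2$. This preserves the hypotheses and does not decrease $\langle\bm G,\bm\Sigma\rangle$. Thus $\Sigma_{jk}=\sigma_j\sigma_k\bm w_j^\top\bm w_k$ for unit vectors $\bm w_j$. We split the matrix $\sum_j\sigma_j\bm a_j\bm w_j^\top$, whose squared norm is $\langle\bm G,\bm\Sigma\rangle$, into a continuum of scales. Define
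\[
\bm V(s)=e^s\sum_j\varphi\Big(\frac{e^s}{2\sigma_j}\Big)\bm a_j\bm w_j^\top,\qquad C(y)=\int_\RR\langle\bm V(s),\bm V(s+y)\rangle\,\mathrm ds .
\]
With $x_{jk}=\ln(\sigma_k/\sigma_j)$, the substitution $t=e^s$ yields
\begin{equation}\label{eq:VC}
\int_\RR\bm V(s)\,\mathrm ds=\sum_j\sigma_j\bm a_j\bm w_j^\top,\qquad C(y)=\sum_{j,k}\frac{G_{jk}\Sigma_{jk}}{\pi\cosh(x_{jk}-y)} .
\end{equation}

\emph{Step 1: $C(0)\le\Phi$.} Let $\tilde{\bm g}$ be standard normal, and let $\tilde t>0$ be independent with density $te^{-t^2/2}$. Put $\theta_j=(1-2\gamma_j)/(2\sigma_j)$, so that $\varphi(\theta_jt)e^{-t^2/2}=\varphi(t/(2\sigma_j))$. Let $\tilde z_j$ be the indicator of the event $\bm w_j^\top\tilde{\bm g}\ge\theta_j\tilde t$. Integration by parts gives
\[
\EE\,\tilde z_j=\tfrac12-\theta_j\int_0^\infty\varphi(\theta_jt)e^{-t^2/2}\,\mathrm dt=\tfrac12-\theta_j\sigma_j=\gamma_j .
\]
Moreover, $\EE[(\tilde z_j-\gamma_j)\tilde{\bm g}\mid\tilde t=t]=\varphi(\theta_jt)\bm w_j$. Bessel's inequality for the coordinates of $\tilde{\bm g}$ implies
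\[
\Phi\ge\int_0^\infty\Big\|\sum_j\varphi(\theta_jt)\bm a_j\bm w_j^\top\Big\|^2te^{-t^2/2}\,\mathrm dt\ge\int_0^\infty\Big\|\sum_j\varphi\Big(\frac t{2\sigma_j}\Big)\bm a_j\bm w_j^\top\Big\|^2t\,\mathrm dt=C(0).
\]

\emph{Step 2: distant scales are almost orthogonal.} For $\omega>0$ let $J(\omega)=\{j:\sigma_j^2\ge\omega\}$ and
\[
R(\omega)=\max_{\|\bm v\|\le1}\sum_{j\in J(\omega)}|\bm a_j^\top\bm v|=\Big\|\sum_{j\in J(\omega)}\varsigma_j(\omega)\bm a_j\Big\|
\]
for suitable signs $\varsigma_j(\omega)$. Draw $\tilde\omega$ uniformly from $(0,\frac12)$ and an independent fair sign $\tilde\varsigma$. Set $\tilde z_j=(1+\tilde\varsigma\varsigma_j(\tilde\omega))/2$ if $j\in J(\tilde\omega)$ and $\tilde z_j=\gamma_j^2/(1-2\sigma_j^2)\in[0,1]$ otherwise. Then $\EE\,\tilde z_j=\sigma_j^2+\gamma_j^2=\gamma_j$, and the variance of $\sum_j\tilde z_j\bm a_j$ given $\tilde\omega$ is $R(\tilde\omega)^2/4$. Hence $\int_0^\infty R^2\le2\Phi$.

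If $\tilde{\bm g}$ is standard normal on the span of $\bm a_1,\dots,\bm a_N$, then $\|\bm a_j\|=\sqrt{\pi/2}\,\EE|\bm a_j^\top\tilde{\bm g}|$ and $\EE\|\tilde{\bm g}\|\le\sqrt d$. Therefore
\[
\sum_{j\in J(\omega)}\sum_{k\in J(\omega')}|G_{jk}|\le R(\omega')\sum_{j\in J(\omega)}\|\bm a_j\|\le\sqrt{\pi d/2}\,R(\omega)R(\omega').
\]
Put $\omega=e^{-u}t$ and $\omega'=e^ut$, integrate over $t>0$, and apply the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:band}
\sum_{j,k}|G_{jk}|\sigma_j\sigma_ke^{-|x_{jk}-u|}\le\sqrt{2\pi d}\,\Phi\qquad\forall u\in\RR .
\end{equation}
Fix $y\ge0$ and let $F(x)=e^{-|x|-|x-y|}$, so that $\int F=(1+y)e^{-y}$. As $F(u)\ge F(x)e^{-2|x-u|}$, we have $F(x)\le\frac32\int F(u)e^{-|x-u|}\mathrm du$. Condition~\eqref{eq:corr} reads $|\Sigma_{jk}|\le\sigma_j\sigma_ke^{-|x_{jk}|}$. Thus~\eqref{eq:VC} and~\eqref{eq:band} give
\[
|C(y)|\le\frac2\pi\sum_{j,k}|G_{jk}|\sigma_j\sigma_kF(x_{jk})\le\frac3\pi\sqrt{2\pi d}\,\Phi\int F\le\frac52\sqrt d\,(1+y)e^{-y}\,\Phi .
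\]

\emph{Step 3: periodization.} The function $C$ is even. For $\Delta>0$, the Cauchy--Schwarz inequality and the bound $1+n\Delta\le(1+\Delta)^n$ yield
\[
\langle\bm G,\bm\Sigma\rangle=\Big\|\int_0^\Delta\sum_{n\in\mathbb Z}\bm V(s+n\Delta)\,\mathrm ds\Big\|^2\le\Delta\sum_{n\in\mathbb Z}C(n\Delta)\le\Big(\Delta+\frac{5\sqrt d\,\Delta(1+\Delta)}{e^\Delta-1-\Delta}\Big)\Phi .
\]
Choose $\Delta=\frac12\ln d+2\ln\nu$ with $\nu=\ln d+14$. Since $2\ln\nu\le2\ln14+\frac17\ln d$, we have $1+\Delta\le0.65\nu$ and $e^\Delta-1-\Delta\ge0.95\sqrt d\,\nu^2$. The fraction is therefore at most $\frac94$.
\end{proof}

\begin{thm}[Upper Bound]\label{thm:upper}
For all $\bm x$, all sample sets and all $\epsilon>0$ we have
\[
\ZZ_\epsilon(\bm x)\le\ZZ^0_\epsilon(\bm x)\le\ZZ_{\sqrt{\kappa(d)}\,\epsilon}(\bm x).
\]
\end{thm}
\begin{proof}
Write $\kappa=\kappa(d)$. Take a relaxed pair, and put $\bm\mu=\EE\,\xit$, $v=(\EE\|\xit-\bm\mu\|^2)^{1/2}$ and $c=\bm a_0^\top\bm\mu-b_0+\sum_j\gamma_j(\bm a_j^\top\bm\mu-b_j)$. By~\eqref{eq:simple} and Proposition~\ref{prop:round}, the value of the pair is
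\[
c+\EE\Big[(\xit-\bm\mu)^\top\sum_j(\tilde u_j-\gamma_j)\bm a_j\Big]\le c+v\sqrt{\langle\bm G,\bm\Sigma\rangle}\le c+v\sqrt{\kappa\Phi}.
\]
Let $\tilde{\bm z}$ attain $\Phi$, and set $\xit'=\bm\mu+v\sqrt{\kappa/\Phi}\sum_j(\tilde z_j-\gamma_j)\bm a_j$, or $\xit'=\bm\mu$ if $\Phi=0$. As $\tilde{\bm z}\in[0,1]^N$,
\[
\EE\,Z(\xit')\ge\EE\Big[\bm a_0^\top\xit'-b_0+\sum_j\tilde z_j(\bm a_j^\top\xit'-b_j)\Big]=c+v\sqrt{\kappa\Phi}.
\]
For any sample $\xih$ we also have $\EE\|\xit'-\xih\|^2\le\|\bm\mu-\xih\|^2+\kappa v^2\le\kappa\,\EE\|\xit-\xih\|^2$. Applying this construction to each pair in Proposition~\ref{prop:dual} proves the claim.
\end{proof}

Thus, the decision returned by the semidefinite program is protected at radius $\epsilon$ and costs no more than the exact optimum at radius $\sqrt{\kappa(d)}\,\epsilon$. Note that $\kappa(10^6)<16$. Since $\ZZ_\epsilon$ is concave in $\epsilon^2$, we also obtain $\ZZ^0_\epsilon-\ZZ_0\le\kappa(d)(\ZZ_\epsilon-\ZZ_0)$, which bounds the relative error in the premium over the sample average $\ZZ_0$.

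\begin{rem}[Risk Aversion]
The proof shows that if $\lambda>0$ and $s_i>\sup_{\bm\xi}Z(\bm\xi)-\lambda\|\bm\xi-\xih_i\|^2$, then $s_i$ exceeds the supremum over all relaxed pairs of their value minus $\kappa\lambda\,\EE\|\xit-\xih_i\|^2$. By strong duality, $(\kappa\lambda,s_i)$ then extends to a solution of~\eqref{eq:sdp}. This applies to each affine piece of a non-decreasing convex piecewise affine disutility function. Theorem~\ref{thm:upper} therefore extends to the worst-case optimized certainty equivalents of \cite[Section~3.5]{HK}, including the conditional value-at-risk.
\end{rem}

\subsection{A Matching Lower Bound}

The proof of Proposition~\ref{prop:round} suggests how to mislead the approximation. The thresholds of the hinges should spread over a range of ratio about $\sqrt d$, and their directions should be almost orthogonal.

\begin{thm}[Exact Tightness Factor]\label{thm:lower}
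As $d\to\infty$, we have $\rho^\star(K,N)^2=\frac12\ln d+O(\ln\ln d)$. In particular, $\rho^\star(K,N)=(\frac12\ln d)^{1/2}+o(1)$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound remains. Put
\[
k=\lfloor d/\ln^6d\rfloor,\qquad\beta=\sqrt{6\ln d/k},\qquad B=\ln\frac1{4\beta}=\tfrac12\ln d-O(\ln\ln d).
\]
We use $k$ coordinates and $d$ hinges, padded with zeros, and the single sample $\xih_1=\bm0$. For $j\in[d]$ draw $\bm g_j\in\{\pm1\}^k$ and $\ln t_j\in[0,B]$ uniformly and independently, and let
\[
Z(\bm\xi)=\frac1d\sum_{j\in[d]}t_j(\bm g_j^\top\bm\xi-t_j)_+ .
\]
By Hoeffding's inequality, $|\bm g_j^\top\bm g_l|\le\beta k$ for all $j\ne l$ with probability at least $1-1/d$.

For a unit vector $\bm v$ and $r>0$, the quantity $r^2Z(\bm v/r)$ is the average of the independent terms $rt_j(\bm g_j^\top\bm v-rt_j)_+$. Their mean is at most
\[
\frac1B\,\EE\int_0^\infty(\bm g_j^\top\bm v-u)_+\,\mathrm du=\frac1{2B}\EE(\bm g_j^\top\bm v)_+^2=\frac1{4B}.
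\]
They lie in $[0,(\bm g_j^\top\bm v)^2/4]$ and so have sub-exponential norm $O(1)$. By Bernstein's inequality \cite[Section~2.8]{Ver}, the average exceeds its mean by $\ln^{-2}d$ with probability $\exp(-\Omega(d/\ln^4d))$. The average vanishes for $r\ge\sqrt k$ and is $d^{O(1)}$-Lipschitz in $(\bm v,r)$ for $r\le\sqrt k$. A union bound over a net of size $\exp(O(k\ln d))=\exp(O(d/\ln^5d))$ shows that, with probability tending to one,
\begin{equation}\label{eq:quad}
Z(\bm\xi)\le\Big(\frac1{4B}+\frac2{\ln^2d}\Big)\|\bm\xi\|^2\qquad\forall\bm\xi\in\RR^k.
\end{equation}

Fix an outcome with both properties. Let $(\tilde{\bm\zeta},\tilde\zeta_0)\in\RR^{k+1}$ be standard normal, and define
\[
\alpha=\frac\epsilon{2+4\beta},\qquad\gamma_j=\frac{(1+2\beta)\alpha^2}{t_j^2},\qquad\xit=\frac{\epsilon\tilde{\bm\zeta}}{\sqrt k},\qquad\tilde u_j=\gamma_j+\frac\alpha{t_j}\Big(\frac{\bm g_j^\top\tilde{\bm\zeta}}{\sqrt k}+\sqrt\beta\,\tilde\zeta_0\Big).
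\]
The covariances of $\tilde{\bm u}$ satisfy $\Sigma_{jj}=\gamma_j(1+\beta)/(1+2\beta)$. For $j\ne l$ they satisfy $0\le\Sigma_{jl}\le2\beta\alpha^2/(t_jt_l)\le\gamma_j/2$, because $t_j/t_l\le1/(4\beta)$. For small $\epsilon$ we thus have $0<\gamma_j<1$ and $0\le\Sigma_{jl}\le\gamma_j(1-\gamma_l)$ for all $j,l$. Hence $\xit$ and $(\tilde{\bm u},\mathbf e-\tilde{\bm u})$ form a relaxed pair. As $\EE\|\xit\|^2=\epsilon^2$, we obtain
\[
\ZZ^0_\epsilon\ge\alpha\epsilon-(1+2\beta)\alpha^2=\frac{\epsilon^2}{4+8\beta}.
\]
By~\eqref{eq:quad}, the inequality $\ZZ^0_\epsilon\le\ZZ_{\rho\epsilon}$ forces $\rho^2\ge B/\big((1+2\beta)(1+8B/\ln^2d)\big)=B-O(1)$.
\end{proof}

\begin{rem}[Support Constraints]\label{rem:support}
The program in~\cite{HK} allows for a polyhedral support $\Xi\subseteq\RR^K_+$. This only adds multipliers to~\eqref{eq:sdp}, so its value is still at most the unconstrained worst case $\ZZ_{\sqrt{\kappa(d)}\epsilon}$. If $\Xi=\RR^K_+$ and $Z$ is non-decreasing in $\bm\xi$, the constrained and unconstrained worst cases coincide. The lower bound of Theorem~\ref{thm:lower} persists for $\Xi=\RR^K_+$: after translating the instance by a large multiple of $\mathbf e$, all first and second moments involving $\xit$ are non-negative as well. For bounded $\Xi$ the exact value eventually stops growing with the radius, so inflation within $\Xi$ cannot absorb an approximation error.
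\end{rem}

\subsection{Decision Rules and General Recourse}

The logarithmic guarantee depends both on the approximation scheme and on the recourse structure.

\begin{ex}[Quadratic Decision Rules]\upshape
Let $K=I=1$, $\hat\xi_1=0$ and $Z(\xi)=\sum_{j\in[N]}2^j(\xi-2^j)_+\le2\xi^2$, so that $\ZZ_{\rho\epsilon}\le2\rho^2\epsilon^2$. A quadratic decision rule majorizes each hinge by a quadratic function $y_j$. The expectation of $y_j$ is the same under all distributions with mean $0$ and variance $\epsilon^2$. It is therefore at least the largest expectation of the hinge under such a distribution, which equals $2^{j-1}(\sqrt{4^j+\epsilon^2}-2^j)$ by~\cite{Scarf} and exceeds $\epsilon^2/5$ for $\epsilon\le1$. Quadratic decision rules thus require $\rho\ge\sqrt{N/10}$, whereas $\sqrt{\kappa(1)}<3$.
\end{ex}

\begin{ex}[Unbounded Factor under Complete Recourse]\upshape
Fix $\tau\ge2$ and consider the injective linear map
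\[
\bm p(a,b,z)=(a+b-z,\;\tau^2a-z,\;\tau^2b-z,\;\tau a+z,\;\tau b+z).
\]
If $\bm p\ge\bm0$, then $a,b\ge0$ and $z^2\le2\tau^2ab$. Indeed, $z^2\le\tau^2\min\{a,b\}(a+b)$ for $z\ge0$, and $z^2\le\tau^2ab$ for $z\le0$. Describe the image of the plane $a+\tau^{-3}b=1$ by $\bm W^\top\bm p=\bm q$ with $\bm W\in\RR^{5\times3}$. The dual feasible set is non-empty and bounded, so the recourse is complete. Let $K=I=1$ and $\hat\xi_1=0$, and choose $\bm T,\bm h$ with $\bm p^\top(\bm T\xi+\bm h)=z\xi-b$. As $a\le1$, we have $b\ge z^2/(2\tau^2)$ and thus $Z(\xi)\le\tau^2\xi^2/2$.

Put $\nu=1/(1+3\tau^{-6})$. Take independent $\tilde b,\tilde z$ with means $2\nu\tau^{-3}$ and $0$ and common second moment $\nu$, and let $\tilde a=1-\tau^{-3}\tilde b$. Then $\EE\,\tilde a^2=\nu$ and $\EE[\tilde a\tilde b]=\nu\tau^{-3}$, so all first and second moments of $\bm p(\tilde a,\tilde b,\tilde z)$ are non-negative. With $\tilde\xi=4\tau^{-3}\tilde z$ and $\epsilon^2=16\nu\tau^{-6}$, this relaxed pair has value $\tau^3\epsilon^2/8$. Hence $\ZZ^0_\epsilon\le\ZZ_{\rho\epsilon}$ requires $\rho^2\ge\tau/4$, which is unbounded.
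\end{ex}

\section{Complexity Analysis}\label{sec:hard}

One might hope to remove the logarithm with a finer approximation of the copositive cone. We now show that no efficient method can even lower its exponent. The \emph{randomized exponential time hypothesis} (cf.~\cite{IPZ}) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT with $n$ clauses in time $O(2^{cn})$.

\begin{thm}\label{thm:hard}
Fix $\delta\in(0,\frac12)$ and let $\rho=(1+\ln d)^{1/2-\delta}$. Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm returns a number in $[\ZZ_\epsilon,\ZZ_{\rho\epsilon}]$ with probability at least $\frac23$ on all simple recourse problems. This holds even for one sample and no here-and-now decisions.
\end{thm}

We reduce from the following promise problem, where $c_0>0$ is an absolute constant.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{{\centering\textsc{Flat Vector}\\}
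\textbf{Instance.} A subspace $\mathcal E\subseteq\RR^m$, given by equations with bounded integer coefficients.\\
\textbf{Question.} Decide whether (\textsc{yes}) $\mathcal E$ contains some $\bm v\in\{\pm m^{-1/2}\}^m$, or (\textsc{no}) every unit vector $\bm v\in\mathcal E$ satisfies $\sum_i|v_i^2-1/m|\ge c_0$.}}
\medskip

By \cite[Lemma~12]{ABDFS}, 3SAT with $n$ clauses reduces in polynomial time to a system of equations $\pm x_i\pm x_j\pm x_k\pm x_l=0$ in $m\le n(\ln n)^{O(1)}$ sign variables, each occurring at least once and $O(1)$ times. Satisfiable formulas yield solvable systems. For unsatisfiable formulas, every assignment violates a constant fraction of the equations. Let $\mathcal E$ be the real solution space. In the second case, take a unit vector $\bm v\in\mathcal E$ and a nearest point $\bm v'\in\{\pm m^{-1/2}\}^m$. Then $\bm v'-\bm v$ has residuals of size at least $2/\sqrt m$ in $\Omega(m)$ equations, and hence $\sum_i|v_i^2-1/m|\ge\|\bm v'-\bm v\|^2=\Omega(1)$. It thus suffices to solve \textsc{Flat Vector} in time $\exp(m^{1-\Omega(1)})$.

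Throughout this section $m$ is large, $\tau$ is the power of two in $[m^{\delta/6},2m^{\delta/6})$, $L$ is the largest power of two not exceeding $m/\tau^7$, and
\[
n_0=\lceil m/\tau\rceil,\qquad\mu=\tau^3,\qquad D=\mu^2/4+\mu\tau .
\]
We will build a recourse function with $L$ groups of hinges. A flat vector will yield one scenario that extracts a substantial cost from all groups at once. In the \textsc{no} case, every scenario will profit from only a bounded number of groups.

\subsection{An Improved Hypercontractive Inequality}

For $n\ge2$, let $\mathcal V_n$ be the space of symmetric tensors $\bm A\in\mathcal E^{\otimes n}$ for which $\bm A(\mathbf e_i,\mathbf e_i,\cdot)$ does not depend on $i\in[m]$. It contains $\bm v^{\otimes n}$ for every flat $\bm v\in\mathcal E$. Contracting one index with any vector maps $\mathcal V_{n+1}$ into $\mathcal V_n$. The first lemma is an estimate in the spirit of the monogamy of entanglement.

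\begin{lem}\label{lem:tensor}
There is an absolute constant $c_1\in(0,1)$ such that, in the \textsc{no} case and with $\eta=c_1/\tau$, we have $\|\bm A(\bm v,\cdot)\|^2\le(1-\eta)\|\bm A\|^2$ for all $n>n_0$, all $\bm A\in\mathcal V_n$ and all unit vectors $\bm v\in\RR^m$.
\end{lem}
\begin{proof}
We may assume $\|\bm A\|=1$ and $\bm v\in\mathcal E$. Write $\bm A=\bm v\otimes\bm A(\bm v,\cdot)+\bm B$ and $\beta=\|\bm B\|^2=1-\|\bm A(\bm v,\cdot)\|^2$. The tensor $\bm B$ is symmetric in its last $n-1$ indices, and the symmetry of $\bm A$ gives $\|\bm A(\bm v,\bm v,\cdot)\|^2\ge1-2\beta$. Let $\omega_i$ be the sign of $v_i^2-1/m$ minus the average of these signs, and put $u_i=\omega_iv_i$. Then $|\omega_i|\le2$, $\sum_i\omega_i=0$, $\|\bm u\|\le2$ and $\bm u^\top\bm v\ge c_0$. As $\bm A\in\mathcal V_n$,
\begin{equation}\label{eq:zero}
\bm0=\sum_i\omega_i\bm A(\mathbf e_i,\mathbf e_i,\cdot)=(\bm u^\top\bm v)\bm A(\bm v,\bm v,\cdot)+\bm B(\bm u,\bm v,\cdot)+\sum_i\omega_i\bm B(\mathbf e_i,\mathbf e_i,\cdot).
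\end{equation}
For $J\in[m]^{n-2}$, let $\nu_{iJ}$ count the occurrences of $i$ in $(i,J)$, so that $\sum_i\nu_{iJ}=m+n-2$. Averaging over the $n-1$ symmetric positions shows that $\sum_{i,J}B_{i,i,J}^2/\nu_{iJ}\le\beta/(n-1)$. By the Cauchy--Schwarz inequality, the last term of~\eqref{eq:zero} has squared norm at most $4\beta(m+n-2)/(n-1)\le4(1+\tau)\beta$. Hence $c_0\sqrt{(1-2\beta)_+}\le2\sqrt\beta\,(1+\sqrt{1+\tau})$, and the claim follows.
\end{proof}

For $n\ge n_0$, call a polynomial map $P:\RR^m\to\mathcal V_n$ \emph{admissible} if $\nabla^jP(\bm g)\in\mathcal V_{n+j}$ for all $j\ge1$ and $\bm g\in\RR^m$. Write $\|P\|_q=(\EE\|P(\tilde{\bm g})\|^q)^{1/q}$ for standard normal $\tilde{\bm g}$. We insert Lemma~\ref{lem:tensor} into the known proof of hypercontractivity by integration by parts (see, e.g.,~\cite{NP}).

\begin{lem}\label{lem:hyper}
In the \textsc{no} case, every admissible $P$ of degree at most $D$ satisfies $\|P\|_{2+\eta}^2\le H\|P\|_2^2$, where $H=(D+1)e^{\eta(1-\eta)D}$.
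\end{lem}
\begin{proof}
Put $q=2+\eta$ and $\theta=1+\eta(1-\eta)$. The operator $\mathcal L=\sum_i(g_i\partial_i-\partial_i^2)$ preserves admissibility, because contractions preserve the spaces $\mathcal V_n$. Its eigencomponents, the Hermite components $P_0,\dots,P_D$ of $P$, are thus admissible. Suppose first that $\mathcal LP=jP$ with $j\ge1$. Gaussian integration by parts and Lemma~\ref{lem:tensor}, applied to $\nabla P(\bm g)$, give
\[
j\,\EE\|P\|^q=\EE\Big[\|P\|^{q-2}\|\nabla P\|^2+\eta\|P\|^{q-4}\sum_i\langle\partial_iP,P\rangle^2\Big]\le\theta\,\EE\big[\|P\|^{q-2}\|\nabla P\|^2\big].
\]
By H\"older's inequality, $j\|P\|_q^2\le\theta\|\nabla P\|_q^2$. The map $\nabla P$ is admissible, has eigenvalue $j-1$, and satisfies $\|\nabla P\|_2^2=j\|P\|_2^2$. Induction yields $\|P\|_q^2\le\theta^j\|P\|_2^2$. For general $P$ we conclude that $\|P\|_q\le\theta^{D/2}\sum_j\|P_j\|_2\le\sqrt H\|P\|_2$.
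\end{proof}

\subsection{The Hard Recourse Function}

Let $\mathcal J$ be the family of the $2L-1$ dyadic subintervals of $[L]$. For $\bm r\in\mathbb Z^{\mathcal J}$, let $s_\ell(\bm r)$ be the sum of $r_J$ over the maximal dyadic intervals contained in $[\ell]$, of which there are at most $\log_2m$. Put $s_0=0$ and
\[
\mathcal R=\big\{\bm r\in\mathbb Z^{\mathcal J}:\|\bm r\|_\infty\le m,\;|s_\ell(\bm r)-s_{\ell-1}(\bm r)-\mu|\le\tau\;\;\forall\ell\in[L]\big\},\qquad\mathcal S=[2\mu L].
\]
Note that $s_\ell(\bm r)\in\mathcal S$ for $\bm r\in\mathcal R$ and $\ell\in[L]$, and that $|\mathcal S|\le m$.

Let $\tilde{\bm g}=(\tilde{\bm g}_1,\dots,\tilde{\bm g}_L)$ be standard normal in $(\RR^m)^L$. Let $\mathcal H$ be the Hilbert space of families $\bm\xi=(\xi_{\bm r})_{\bm r\in\mathbb Z^{\mathcal J}}$ of maps $\xi_{\bm r}:(\RR^m)^L\to\mathcal V_{n_0}$, with $\|\bm\xi\|^2=\sum_{\bm r}\EE\|\xi_{\bm r}(\tilde{\bm g})\|^2$. The space of scenarios is the subspace $\mathcal F\subset\mathcal H$ of families that vanish outside $\mathcal R$ and whose members are admissible polynomials of degree at most $D$ in each block $\bm g_\ell$ when the other blocks are fixed. Its dimension is
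\[
K\le(2m+1)^{2L}(m+1)^{LD}m^{n_0}=\exp(O(m\ln m/\tau)).
\]
With an independent standard normal $\tilde w\in\RR$, define on $\mathcal H$
\begin{gather*}
\Lambda_{\ell s}=\sum_{\bm r:\,s_\ell(\bm r)=s}\EE\big[\|\xi_{\bm r}(\tilde{\bm g})\|^2\,\big|\,\tilde{\bm g}_1,\dots,\tilde{\bm g}_\ell\big],\qquad t_{\ell s}=e^{\mu s/2-\ell\mu^2/4},\\
f(\bm\xi)=\sum_{\ell\in[L]}\sum_{s\in\mathcal S}\EE\Big[t_{\ell s}\big(\sqrt{\Lambda_{\ell s}}\,\tilde w-t_{\ell s}\big)_+\Big].
\end{gather*}

For a unit vector $\bm\xi\in\mathcal H$, let $\QQ$ be the law of $(\bm g,\bm r)$ with density $\|\xi_{\bm r}(\bm g)\|^2$ relative to the product of Gaussian and counting measure. Under $\QQ$, the vector $(\bm g_1,\dots,\bm g_\ell,s_\ell)$ has density $\Lambda_{\ell s}$, and $(\bm g_1,\dots,\bm g_\ell)$ has density $\Lambda_\ell=\sum_{s\in\mathbb Z}\Lambda_{\ell s}$. With $X_\ell=\ln(\Lambda_{\ell s_\ell}/t_{\ell s_\ell}^2)$, we therefore have for all $y\in\RR$
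\begin{equation}\label{eq:f}
f(e^{y/2}\bm\xi)=e^y\sum_{\ell\in[L]}\EE_\QQ\big[\mathbf 1_{\{s_\ell\in\mathcal S\}}\,\psi(X_\ell+y)\big],\qquad\psi(x)=e^{-x}\,\EE(e^{x/2}\tilde w-1)_+ .
\end{equation}
As $(u-1)_+\le\min\{u_+,u_+^3\}$, we have $0<\psi(x)\le e^{-|x|/2}$. Summing over $s\in\mathcal S$ also shows that
\begin{equation}\label{eq:cond}
\QQ\big[s_\ell\in\mathcal S,\;\Lambda_{\ell s_\ell}<e^{-\tau}\Lambda_\ell\big]\le me^{-\tau}.
\end{equation}

\begin{lem}\label{lem:no}
In the \textsc{no} case, $f(\bm\xi)\le6\|\bm\xi\|^2$ for all $\bm\xi\in\mathcal F$.
\end{lem}
\begin{proof}
Let $\bm\xi\in\mathcal F$ be a unit vector and $\alpha=\eta/2$. By Minkowski's inequality and Lemma~\ref{lem:hyper}, the $L^{1+\alpha}$ norm of $\Lambda_\ell$ in the variable $\bm g_\ell$ is at most $H\Lambda_{\ell-1}$. Thus $\EE_\QQ[(\Lambda_\ell/\Lambda_{\ell-1})^\alpha]\le H^{1+\alpha}$. By Markov's inequality, outside an event of $\QQ$-probability $e^{-\tau}$,
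\[
\ln\frac{\Lambda_\ell}{\Lambda_{\ell-1}}\le\frac{(1+\alpha)\ln H+\tau}\alpha\le(2-\eta)D+O(\tau^2)\le\frac{\mu^2}2-\frac{\eta\mu^2}4+O(\tau^4).
\]
As $\bm r\in\mathcal R$ almost surely, $\ln t_{\ell s_\ell}^2$ increases by at least $\mu^2/2-\mu\tau$ from $\ell-1$ to $\ell$. Together with~\eqref{eq:cond} and $\Lambda_{\ell s}\le\Lambda_\ell$, this shows that
\[
X_\ell-X_{\ell-1}\le-c_1\tau^5/4+O(\tau^4)\le-1\qquad\forall\ell=2,\dots,L
\]
outside an event of probability $L(m+1)e^{-\tau}=o(1/L)$. Whenever these inequalities hold, we have $\sum_\ell\psi(X_\ell+y)\le2/(1-e^{-1/2})<5.1$ for every $y$. The claim now follows from~\eqref{eq:f}.
\end{proof}

In the \textsc{yes} case we must keep all $X_\ell$ in one short interval. The index $\bm r$ serves this purpose. It reports the partial sums of a random walk through a noisy binary tree, which allows the thresholds to follow the walk while barely raising the degree.

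\begin{lem}\label{lem:yes}
In the \textsc{yes} case, there are $y\ge-2\tau^4$ and $\bm\xi^\star\in\mathcal F$ with $\|\bm\xi^\star\|^2\le e^y$ and $f(\bm\xi^\star)=\Omega(e^yL/\tau^4)$.
\end{lem}
\begin{proof}
Fix a smooth even real function $b$ with support in $(-\pi,\pi)$ and $\int b^2=1$. Its Fourier transform $\chi(u)=(2\pi)^{-1/2}\int b(\theta)e^{-\mathrm i\theta u}\mathrm d\theta$ is real and decays faster than any power. By Parseval's identity, $\sum_{k\in\mathbb Z}\chi(k-u)^2=1$ for all $u$. Let $\bm v\in\mathcal E$ be flat, put $z_\ell=\bm v^\top\bm g_\ell$ and $z_J=\sum_{\ell\in J}z_\ell$, and define a unit vector $\bm\xi^\circ\in\mathcal H$ by
\[
\xi^\circ_{\bm r}(\bm g)=\prod_{\ell\in[L]}e^{\mu z_\ell/2-\mu^2/4}\prod_{J\in\mathcal J}\chi(r_J-z_J)\;\bm v^{\otimes n_0}.
\]
Under the associated law $\QQ$, the $z_\ell$ are independent $\mathcal N(\mu,1)$ variables, and given $\bm g$, the variable $r_J$ has probability mass function $\chi(\cdot-z_J)^2$. Also, $\ln\Lambda_\ell=\mu z_{[\ell]}-\ell\mu^2/2$. With probability $1-O(m^{-2})$, all $|z_\ell-\mu|$ and $|r_J-z_J|$ are at most $\sqrt\tau$, and none of the events in~\eqref{eq:cond} occurs. In this case $|s_\ell-z_{[\ell]}|\le\tau/3$, so that $\bm r\in\mathcal R$ and $|X_\ell|\le\mu\tau/3+\tau\le\tau^4$ for all $\ell$. Averaging the sum in~\eqref{eq:f} over $|y|\le2\tau^4$ yields some $y$ with $f(e^{y/2}\bm\xi^\circ)=\Omega(e^yL/\tau^4)$.

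Next, expand $\bm\xi^\circ$ in Hermite polynomials of $z_1,\dots,z_L$. Delete all terms with $\bm r\notin\mathcal R$ or with degree above $D$ in some $z_\ell$. The result $\bm\xi$ has norm at most one. It lies in $\mathcal F$, as its derivatives are multiples of tensor powers of $\bm v$. The terms with $\bm r\notin\mathcal R$ have squared norm $O(m^{-2})$. To bound the others, note that the $\xi^\circ_{\bm r}$ are the Fourier coefficients of
\[
\bm\theta\mapsto\prod_{J\in\mathcal J}b(\theta_J)\prod_{\ell\in[L]}e^{\beta_\ell z_\ell-\mu^2/4}\;\bm v^{\otimes n_0},\qquad\beta_\ell=\frac\mu2+\mathrm i\sum_{J\ni\ell}\theta_J .
\]
By the generating function of the Hermite polynomials, the degree-$j$ part of $e^{\beta_\ell z_\ell-\mu^2/4}$ has squared norm $e^{-|\beta_\ell|^2}|\beta_\ell|^{2j}/j!$. These are Poisson weights with mean $\mu^2/4+O(\ln^2m)$, whose tail beyond $D$ is $e^{-\Omega(\tau^2)}$. Parseval's identity thus gives $\|\bm\xi-\bm\xi^\circ\|^2\le O(m^{-2})+Le^{-\Omega(\tau^2)}=O(m^{-2})$.

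Finally, the derivative of $u\mapsto\EE[t(u\tilde w-t)_+]$ is $t\varphi(t/u)\le u$. Each term of $f$ is therefore $\frac12$-Lipschitz in $\Lambda_{\ell s}$, and so $|f(e^{y/2}\bm\xi)-f(e^{y/2}\bm\xi^\circ)|\le e^yL\|\bm\xi-\bm\xi^\circ\|=O(e^yL/m)$. We may take $\bm\xi^\star=e^{y/2}\bm\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The space $\mathcal F$ is defined by explicit rational linear equations in the coefficients of the $\xi_{\bm r}$. If $\mathcal F=\{\bm0\}$, we answer \textsc{no}. Otherwise we identify $\mathcal F$ with $\RR^K$ through an orthonormal basis. Then $\Lambda_{\ell s}=\bm\xi^\top\tilde{\bm M}_{\ell s}\bm\xi$, where $\tilde{\bm M}_{\ell s}\succeq\bm0$ is an explicit polynomial in $\tilde{\bm g}$ with expected trace at most $K$. Draw $(\ell,s)$ uniformly from $[L]\times\mathcal S$ and a standard normal $\tilde{\bm w}\in\RR^K$, and put
\[
(\tilde{\bm a},\tilde b)=L|\mathcal S|\,t_{\ell s}\big(\tilde{\bm M}_{\ell s}^{1/2}\tilde{\bm w},\;t_{\ell s}\big).
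\]
Then $f(\bm\xi)=\EE(\tilde{\bm a}^\top\bm\xi-\tilde b)_+$. As $\ln t_{\ell s}\le m/\tau$, we have $\EE\|(\tilde{\bm a},\tilde b)\|^2\le S^2$ for an explicit $S=\exp(O(m\ln m/\tau))$.

Let $Z$ be the average of $N$ independent copies of this hinge. Symmetrization and the contraction inequality \cite[Theorem~4.12]{LT} give
\[
\EE\sup_{\bm\xi}\frac{|Z(\bm\xi)-f(\bm\xi)|}{1+\|\bm\xi\|}\le\frac{4S}{\sqrt N}.
\]
Choose $\epsilon=2^{-2\tau^4}$ and $N=\lceil(100S/\epsilon^2)^2\rceil$. By Markov's inequality, the supremum is at most $\epsilon^2/2$ with probability at least $0.92$. With probability $0.98$ we can compute all sampled coefficient vectors to within $\epsilon^2/2$ in time $\exp(O(m\ln m/\tau))$, as this requires only Gaussian sampling and linear algebra. With probability $0.9$, we thus obtain a rational simple recourse function $Z$ with $|Z(\bm\xi)-f(\bm\xi)|\le\epsilon^2(1+\|\bm\xi\|)$ for all $\bm\xi$.

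Use the single sample $\bm0$. Since $1+\ln d\le m$, we have $\rho^2\le m^{1-2\delta}$ and $\rho\epsilon\le1$. In the \textsc{no} case, Lemma~\ref{lem:no} gives
\[
\ZZ_{\rho\epsilon}\le(6m^{1-2\delta}+2)\epsilon^2 .
\]
In the \textsc{yes} case, moving the mass $\epsilon^2e^{-y}\le1$ to the point $\bm\xi^\star$ of Lemma~\ref{lem:yes} gives
\[
\ZZ_\epsilon\ge\big(\Omega(L/\tau^4)-2\big)\epsilon^2=\Omega(m^{1-11\delta/6})\,\epsilon^2 .
\]
Any number in $[\ZZ_\epsilon,\ZZ_{\rho\epsilon}]$ therefore distinguishes the two cases. A polynomial-time algorithm would solve \textsc{Flat Vector} with bounded error in time $\exp(O(m^{1-\delta/6}\ln m))$, and hence 3SAT in time $2^{o(n)}$.
\end{proof}

Theorem~\ref{thm:hard} matches the exponent of Theorem~\ref{thm:upper}. It does not decide whether some other efficient method can improve on the constant $\frac12$, or on the order of growth by a factor $(\ln d)^{o(1)}$.

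\end{document}
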